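\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.4in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{One matrix decides whether thresholding by a graph\\
retains positive definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To threshold a real symmetric matrix by a graph $G$ is to replace by zero the
off-diagonal entries that do not correspond to edges. Guillot and Rajaratnam
proved that this operation keeps every positive definite matrix positive
definite exactly when $G$ is a disjoint union of complete graphs. We give a
proof whose nontrivial direction is one evaluation of a quadratic form. It uses
the same matrix for all graphs on $n$ vertices, with $4$ on the diagonal and
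$3$ elsewhere, and it needs no induction, determinant, eigenvalue or limit. We
also reprove their extension to matrices with prescribed zeros, replacing an
inductive determinant computation by one use of the Cauchy--Schwarz inequality.
\end{abstract}

\noindent{\small\emph{AMS subject classification}: Primary: 15B48,
Secondary: 05C50}

\section{Introduction}

Large covariance matrices are often made sparse by discarding some of their
off-diagonal entries (see \cite{BL}). The result can serve as a nondegenerate
covariance matrix only if it is still positive definite. Guillot and Rajaratnam
\cite{GR12} determined the patterns of zeros for which this is guaranteed. The
purpose of this paper is to derive their theorem directly from the definition
of positive definiteness.

Here is the example on which the proof rests:
\[
T=\begin{pmatrix}4&3&3\\3&4&3\\3&3&4\end{pmatrix},\qquad
T'=\begin{pmatrix}4&3&0\\3&4&3\\0&3&4\end{pmatrix}.
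\]
The quadratic form of $T$ is $x_1^2+x_2^2+x_3^2+3(x_1+x_2+x_3)^2$, so $T$ is
positive definite. The quadratic form of $T'$ vanishes at $(1,-1,1)$. Since $T$
makes sense in every dimension and treats all indices alike, it never has to be
adapted to the pattern of zeros.

Write $A_G$ for the matrix that agrees with $A$ on the diagonal and on the
edges of a graph $G$, and is zero elsewhere. The equivalence below is the main
theorem of \cite{GR12} (Theorems 1.1 and 3.1 there). The last sentence is a
by-product of our proof.

\begin{theorem}\label{thm:intro}
Let $G$ be a graph on $\{1,\dots,n\}$. Then $A_G$ is positive definite for
every real symmetric positive definite $n\times n$ matrix $A$ if and only if
$G$ is a disjoint union of complete graphs. Moreover, it suffices to test the
single matrix with diagonal entries $4$ and off-diagonal entries $3$.
\end{theorem}

We know of two earlier routes to the ``only if'' part. The proof in \cite{GR12}
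is an induction on $n$ with two cases, and a remark there points out that an
induced path on three vertices can replace the induction. In both versions one
checks that a numerical $3\times3$ matrix is positive definite and that its
thresholded version is not. One then places it on suitable vertices and extends
it to order $n$.

The shortest earlier argument we know is that of Guillot, Khare and Rajaratnam
\cite[Proposition 3.3 and Remark 3.4]{GKR}. They threshold the all-ones matrix
$J$ and find a negative principal minor on an induced path. This settles the
semidefinite problem. The same minor gives the classification of positive
semidefinite $0$--$1$ matrices (see \cite{HNS}, \cite[Theorem 2.7]{BGKP}). As
$J$ is singular, the definite statement requires a further step, namely
continuity applied to $J+\epsilon I$.

Our proof refines these arguments and finds the same three-vertex obstruction.
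The idea of testing with $J$ is in \cite{GKR}. Up to signs and the order of the
indices, the example in \cite{GR12} differs from $T$ only in the entry that is
deleted. The coefficients $(1,-1,1)$ are familiar from the triangle
inequalities of polyhedral combinatorics (see \cite{LS} for the link between
that subject and $0$--$1$ matrices). What we add is the observation that, for
$T=I+3J$, the thresholded form at this vector \emph{equals} twice the entry
that must be shown to be nonzero. This removes the numerical check of positive
definiteness and the embedding from the first route. It removes the
determinant and the limit from the second.

The earlier arguments for Theorem \ref{thm:intro} are already short, so the
saving there lies in steps and tools more than in length. It is larger for the
generalization \cite[Theorem 3.3]{GR12} to matrices that already have zeros.
The original proof establishes a determinant formula for cycles by induction
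with Schur complements, and then analyzes a discriminant. We use one explicit
quadratic form instead.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} contains the
whole proof of Theorem \ref{thm:intro}. Section \ref{sec:sparse}, which is not
needed for that proof, treats matrices with prescribed zeros and thresholding
at a fixed level. None of our proofs relies on a result from the references.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory}

All graphs are simple and undirected, with vertex set $V=\{1,\dots,n\}$. A
graph is a \emph{disjoint union of complete graphs} if $V$ can be partitioned
so that two distinct vertices are adjacent exactly when they lie in the same
part. In other words, ``equal or adjacent'' is an equivalence relation. A
subgraph of $G$ is \emph{induced} if it contains every edge of $G$ that joins
two of its vertices. A \emph{forest} is a graph without cycles.

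\subsection{Linear algebra}

Matrices are real, symmetric and $n\times n$. We write $A>0$ if $x^tAx>0$ for
all nonzero $x\in\mathbb{R}^n$, and $A\ge0$ if $x^tAx\ge0$ for all $x$. The
standard basis vectors are $e_1,\dots,e_n$, the identity matrix is $I$, and the
all-ones matrix is $J$. For a graph $G=(V,E)$, put
\[
(A_G)_{ij}=\begin{cases}a_{ij}&\text{if $i=j$ or $(i,j)\in E$,}\\
0&\text{otherwise,}\end{cases}
\qquad\quad
\mathbb{P}_G=\{A>0 : A=A_G\}.
\]

\section{Thresholding of general positive definite matrices}\label{sec:main}

We restate Theorem \ref{thm:intro} in this notation and prove it.

\begin{theorem}\label{thm:main}
For every graph $G$,
\[
A_G>0\text{ for all }A>0
\quad\Longleftrightarrow\quad
G\text{ is a disjoint union of complete graphs.}
\]
Moreover, it suffices to test $A=I+3J$.
\end{theorem}

\begin{proof}
($\Leftarrow$) For each part $C$, let $x_C$ agree with $x$ on $C$ and vanish
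elsewhere. Then $x^tA_Gx=\sum_C x_C^tAx_C$, which is positive for $x\neq0$.

($\Rightarrow$) The matrix $T=I+3J$ is positive definite, since
$x^tTx=\sum x_i^2+3(\sum x_i)^2$. Hence $T_G>0$. If $i$ and $k$ are distinct
neighbors of a vertex $j$, then $x=e_i-e_j+e_k$ gives
\begin{equation}\label{eq:key}
0<x^tT_Gx=4+4+4-6-6+2(T_G)_{ik}=2(T_G)_{ik},
\end{equation}
so $i$ and $k$ are adjacent. Thus ``equal or adjacent'' is transitive, and is
therefore an equivalence relation.
\end{proof}

\noindent\emph{Remarks:}
\begin{enumerate}
\item In \eqref{eq:key}, the three terms $4$ come from the diagonal. Each of
the edges $(i,j)$ and $(j,k)$ contributes $-2\cdot3$.
\item The theorem stays true when $A$ ranges over any class of positive
definite matrices containing a positive multiple of $T$. Examples are those
with positive integer entries, and the nonsingular correlation matrices, which
include $T/4$.
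\end{enumerate}

The same vector gives the version for singular matrices
\cite[Corollary 3.2]{GR12}.

\begin{corollary}
We have $A_G\ge0$ for every singular $A\ge0$ if and only if $G$ is a disjoint
union of complete graphs.
\end{corollary}

\begin{proof}
($\Leftarrow$) As before, $x^tA_Gx=\sum_C x_C^tAx_C\ge0$.

($\Rightarrow$) Let $i,j,k$ and $x$ be as in \eqref{eq:key}. Then $n\ge3$, so
$J\ge0$ is singular. Hence $0\le x^tJ_Gx=-1+2(J_G)_{ik}$, and $i$ is adjacent
to $k$.
\end{proof}

\section{Thresholding of matrices with prescribed zeros}\label{sec:sparse}

Suppose now that $A$ is restricted to $\mathbb{P}_G$ and is thresholded by a
subgraph of $G$. The matrix $T$ has no zeros, so we need a substitute whose
off-diagonal entries lie on a cycle. We obtain it from the Laplacian of a cycle
with one negative weight. The estimate below is the standard path inequality
(see \cite{DS}, and \cite{ZB} for Laplacians with negative weights).

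\begin{lemma}\label{lem:cycle}
Let $3\le m\le n$, and define the symmetric matrix $M$ by
\begin{equation}\label{eq:M}
x^tMx=m\sum_{r=1}^{m-1}(x_r-x_{r+1})^2-(x_1-x_m)^2+\sum_{r=m}^{n}x_r^2 .
\end{equation}
Its nonzero entries above the diagonal are $M_{r,r+1}=-m$ for $r<m$, and
$M_{1m}=1$. Let $M'$ be obtained by replacing $M_{1m}$ and $M_{m1}$ by zero,
and let $u=e_1+\dots+e_m$. Then $M>0$ and $u^tM'u=-1$.
\end{lemma}

\begin{proof}
The entries are read off from \eqref{eq:M}. By the Cauchy--Schwarz inequality,
$(x_1-x_m)^2\le(m-1)\sum_{r<m}(x_r-x_{r+1})^2$. Therefore
\[
x^tMx\ge\sum_{r<m}(x_r-x_{r+1})^2+\sum_{r\ge m}x_r^2,
\]
and the right side vanishes only at $x=0$. Finally, \eqref{eq:M} gives
$u^tMu=1$, so $u^tM'u=1-2=-1$.
\end{proof}

The next statement is \cite[Theorem 3.3]{GR12}, phrased in terms of connected
components.

\begin{theorem}\label{thm:sparse}
Let $G=(V,E)$ and $H=(V,E')$ be graphs with $E'\subseteq E$. Then $A_H>0$ for
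all $A\in\mathbb{P}_G$ if and only if every connected component of $H$ is an
induced subgraph of $G$.
\end{theorem}

\begin{proof}
($\Leftarrow$) Let $K$ be obtained by making each component of $H$ complete.
An edge of $K$ that is not in $H$ is not in $G$ either. So for
$A\in\mathbb{P}_G$ we have $A_H=A_K$, and $A_K>0$ by Theorem \ref{thm:main}.

($\Rightarrow$) If a component is not induced, then the ends of some edge in
$E\setminus E'$ are joined by a path in $H$. Label the vertices of this path
$1,\dots,m$ in order, and note that $m\ge3$. By Lemma \ref{lem:cycle},
$M\in\mathbb{P}_G$, while $M_H=M'$ is not positive definite.
\end{proof}

\emph{Hard-thresholding at level $\eta$} replaces by zero the off-diagonal
entries of absolute value at most $\eta$. The entry deleted in Lemma
\ref{lem:cycle} is the smallest on the cycle in absolute value, so the same
matrix handles this operation too. We recover Corollary 3.5 and Theorem 3.6 of
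\cite{GR12}. The latter is stated for trees, which requires $G$ to be
connected, as is made explicit in \cite[Theorem 2.4]{GR15}.

\begin{corollary}
For a graph $G$ and any fixed $\eta>0$, the following are equivalent:
\begin{enumerate}
\item $G$ is a forest;
\item $A_H>0$ for all $A\in\mathbb{P}_G$ and all subgraphs $H=(V,E')$ of $G$;
\item every $A\in\mathbb{P}_G$ remains positive definite after
hard-thresholding at level $\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1)$\Rightarrow$(2) A connected subgraph that is not induced would yield a
cycle in $G$. So Theorem \ref{thm:sparse} applies to every $H$.

(2)$\Rightarrow$(3) Let $H$ consist of the edges with $|a_{ij}|>\eta$.

(3)$\Rightarrow$(1) Suppose $G$ has a cycle, and label its vertices
$1,\dots,m$ in order. Then $\eta M\in\mathbb{P}_G$, and hard-thresholding turns
it into $\eta M'$, which is not positive definite.
\end{proof}

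\noindent\emph{Remark:} \emph{Soft-thresholding at level $\eta>0$} replaces
each off-diagonal entry $a$ by $\operatorname{sgn}(a)\max(|a|-\eta,0)$. If $G$
has a cycle, this operation also fails to keep all of $\mathbb{P}_G$ positive
definite. That is proved in \cite[Theorem 3.2]{GR15} by an induction with
limiting arguments, and Remark 3.4 there calls a direct construction elusive.
Lemma \ref{lem:cycle} supplies one. Label the cycle $1,\dots,m$ in order, and
let $D$ be diagonal with entries $d_r=2m$ for $1<r<m$ and $d_r=1$ otherwise.
Then $\eta DMD\in\mathbb{P}_G$. Soft-thresholding deletes its $(1,m)$ entry,
which equals $\eta$, and adds $\eta$ to each entry $(r,r+1)$ with $r<m$. Since
$m\ge3$, we have $d_rd_{r+1}\ge2m$ for these $r$. The resulting matrix $B$ and
the vector $y=D^{-1}u$ thus satisfy
\[
y^tBy=\eta\Bigl(u^tM'u+\sum_{r=1}^{m-1}\frac{2}{d_rd_{r+1}}\Bigr)
\le\eta\Bigl(-1+\frac{m-1}{m}\Bigr)<0 .
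\]

\begin{thebibliography}{9}

\bibitem{BGKP}
A.~Belton, D.~Guillot, A.~Khare, and M.~Putinar.
\newblock Simultaneous kernels of matrix Hadamard powers.
\newblock {\em Linear Algebra Appl.}, 576:142--157, 2019.
Numbering as in arXiv:1709.03280.

\bibitem{BL}
P.~J. Bickel and E.~Levina.
\newblock Covariance regularization by thresholding.
\newblock {\em Ann. Statist.}, 36(6):2577--2604, 2008.

\bibitem{DS}
P.~Diaconis and D.~Stroock.
\newblock Geometric bounds for eigenvalues of Markov chains.
\newblock {\em Ann. Appl. Probab.}, 1(1):36--61, 1991.

\bibitem{GKR}
D.~Guillot, A.~Khare, and B.~Rajaratnam.
\newblock Preserving positivity for matrices with sparsity constraints.
\newblock {\em Trans. Amer. Math. Soc.}, 368:8929--8953, 2016.
Numbering as in arXiv:1406.3408.

\bibitem{GR12}
D.~Guillot and B.~Rajaratnam.
\newblock Retaining positive definiteness in thresholded matrices.
\newblock {\em Linear Algebra Appl.}, 436:4143--4160, 2012.
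Numbering as in arXiv:1108.3325.

\bibitem{GR15}
D.~Guillot and B.~Rajaratnam.
\newblock Functions preserving positive definiteness for sparse matrices.
\newblock {\em Trans. Amer. Math. Soc.}, 367:627--649, 2015.
Numbering as in arXiv:1210.3894.

\bibitem{HNS}
D.~Hershkowitz, M.~Neumann, and H.~Schneider.
\newblock Hermitian positive semidefinite matrices whose entries are $0$ or $1$
in modulus.
\newblock {\em Linear and Multilinear Algebra}, 46:259--264, 1999.

\bibitem{LS}
A.~N. Letchford and M.~M. S{\o}rensen.
\newblock Binary positive semidefinite matrices and associated integer
polytopes.
\newblock {\em Math. Program.}, 131:253--271, 2012.

\bibitem{ZB}
D.~Zelazo and M.~B\"urger.
\newblock On the definiteness of the weighted Laplacian and its connection to
effective resistance.
\newblock In {\em Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\end{thebibliography}

\end{document}
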